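\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{EXAMPLE}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\QED}{$\mathcal{QED}$.\bigskip}
\allowdisplaybreaks

\begin{document}

\title{The critical dimension for max-laws of large numbers\\ under joint strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the dimension $k_n$ may grow in the law of large numbers for $\M_n=\max_{1\le i\le k_n}|n^{-1}\sum_{t=1}^n x_{i,n,t}|$ when the zero mean vectors $x_{n,t}$ are jointly $\alpha$-mixing. Let the coefficients be bounded by $a(m)\downarrow0$, with $\inf_m a(2m)/a(m)>0$. For bounded arrays the critical dimension is $k_n^*=\prod_{2^j\le n}1/a(2^j)$: the law holds if $\limsup\ln(k_n)/\ln(k_n^*)<1$, and can fail if $\liminf\ln(k_n)/\ln(k_n^*)>1$. Thus every polynomial dimension is feasible for bounded arrays, however slow the mixing, and $a(m)\asymp m^{-\lambda}$ gives $k_n^*=n^{(\lambda/2+o(1))\log_2n}$. Under polynomial mixing and sub-Weibull tails we also find the exact worst case exponent of convergence when $\ln(k_n)/\ln(k_n^*)\to\theta\in(0,1)$. For $\lambda\ge1$ it is $\min\{\sqrt{1-\theta}/2,\,1-\sqrt\theta\}$. If $\lambda>1$, the rate $\sqrt{\ln(n)/n}$ holds in every polynomial dimension. We apply the results to covariance estimation and marginal screening.
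\end{abstract}

\section{Introduction}

Let $\{x_{n,t}:1\le t\le n\}_{n\ge1}$ be a triangular array of zero mean vectors $x_{n,t}=[x_{i,n,t}]_{i=1}^{k_n}$. Following Hill (2025), we say that a \emph{max-weak law of large numbers} (max-WLLN) holds when
\begin{equation}
\M_n:=\max_{1\le i\le k_n}\left|\frac1n\sum_{t=1}^nx_{i,n,t}\right|\overset{p}{\to}0 .
\end{equation}
Hill (2025) asks which sequences $\{k_n\}$ are feasible under various forms of weak dependence, and how much is gained from information on the joint behavior of the coordinates. One of his settings, in his Section 2.2.4, is polynomial $\alpha$-mixing over $t$. We answer these questions when the joint information is that the \emph{vector} sequence is $\alpha$-mixing.

Two benchmarks frame the problem. Take bounded data and mixing coefficients of order $m^{-\lambda}$. If each coordinate is mixing on its own, then $k_n$ can grow roughly like $n^\lambda$ and no faster. If the vector sequence is $\beta$-mixing, then the coupling of Berbee (1979) allows any $\ln(k_n)=o(n)$, as under independence. See Remark \ref{rm:bench}. Joint $\alpha$-mixing lies between the two, and has no dimension free coupling (Dehling, 1983).

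Joint $\alpha$-mixing is a common assumption for high dimensional time series, usually with exponential or stretched exponential decay (e.g. Fan, Liao and Mincheva, 2013; Chang, Chen and Wu, 2024). The standard way to control $\M_n$ is to apply a scalar inequality (Merlev\`ede, Peligrad and Rio, 2011; Rio, 2017, Chapter 6) to each coordinate and add the probabilities. See also Babii, Ghysels and Striaukas (2024) under $\tau$-mixing. That argument cannot distinguish joint from coordinatewise mixing, so under polynomial decay it stops near $n^\lambda$. To our knowledge, the true limit under joint $\alpha$-mixing has not been determined.

The answer is neither polynomial nor exponential. For coefficients of order $m^{-\lambda}$, the max-WLLN has a sharp transition at
\begin{equation}\label{eq:quasi}
\ln(k_n)\sim\frac{\lambda}{2\ln2}(\ln n)^2 .
\end{equation}
We prove three results.

$(i)$ For bounded arrays, and any mixing bound $a(m)\downarrow0$ with $\inf_m a(2m)/a(m)>0$, we locate the transition, including the leading constant of $\ln(k_n)$. In particular, every polynomial dimension is feasible with no condition on the speed of mixing.

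$(ii)$ With $\lambda>1$ and sub-Weibull tails, $\M_n=O_p(\sqrt{\ln(n)/n})$ in every polynomial dimension. The rate $\sqrt{\ln(k_n)/n}$ of independent data can fail as soon as $\ln n\ll\ln(k_n)\ll n$.

$(iii)$ With any $\lambda>0$ and sub-Weibull tails, we obtain the exact worst case power of $n$ at which $\M_n$ vanishes when $\ln(k_n)$ is a fixed fraction of (\ref{eq:quasi}).

The upper bounds need no stationarity and no further restriction across coordinates. Table \ref{tab} at the end of the paper gives a summary.

The mechanism is as follows. Consider the coordinates whose means are large on a block of length $m$. They form a random set, and each given coordinate is unlikely to belong to it. Joint mixing forces this set to be nearly disjoint from the corresponding set for a later block: the relative overlap is about $a(m)$. Each doubling of the block therefore cuts the number of deviating coordinates by a factor $a(m)$. A union bound collects one such factor, whereas joint mixing supplies $\log_2n$ of them.

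Several ingredients are due to others. The overlap estimate uses the Hilbert space covariance inequality of Dehling and Philipp (1982), which we take from Grothendieck's theorem (see Pisier, 2012). The principle that $\alpha$-mixing is $\rho$-mixing outside a small event goes back to Bradley and Bryc (1985). Induction over doubled blocks is classical for $\rho$-mixing sequences (Ibragimov, 1975; Shao, 1995). Passing from $l_p$ to $l_2$ through the Mazur map is familiar from Matou\v{s}ek (1997), and cutting a large sum at first passage times is as in Hoffmann-J\o rgensen (1974). Our counterexamples use the tensorization of maximal correlation (Cs\'aki and Fischer, 1963).

Section \ref{sec:main} states the main results, Section \ref{sec:app} gives an application, and Section \ref{sec:con} concludes. Proofs are in Appendix \ref{app}.\medskip

Intervals are sets of consecutive integers, and $|I|$ is the length of $I$. We write $|\cdot|_p$ for the $l_p$-norm of a vector. $K$ denotes a finite constant, not depending on $n$, whose value may change. An array is \emph{stationary} if the law of $(x_{n,t},\dots,x_{n,t+m})$ is the same for all $1\le t\le n-m$. \emph{awp1} means with probability tending to one.

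\section{Max-LLN's under joint strong mixing}\label{sec:main}

\subsection{A joint mixing inequality}

For $\sigma$-fields $\mathcal A,\mathcal B$ let
\[
\alpha(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,B\in\mathcal B}|\PP(A\cap B)-\PP(A)\PP(B)|,
\]
and let $\rho(\mathcal A,\mathcal B)\ge4\alpha(\mathcal A,\mathcal B)$ be their maximal correlation. The joint mixing coefficients of the array are
\[
\alpha_n(m):=\max_{1\le s\le n-m}\alpha\big(\sigma(x_{n,t}:t\le s),\,\sigma(x_{n,t}:t\ge s+m)\big).
\]
A \emph{rate} is a nonincreasing function $a:[1,\infty)\to(0,1]$ such that, for some $D>0$,
\begin{equation}\label{eq:rate}
a(u)\to0\ \text{ as }u\to\infty,\qquad a(2u)\ge e^{-D}a(u)\ \text{ for all }u\ge1 .
\end{equation}

\begin{assumption}\label{as:mix}
$\E x_{n,t}=0$, and $\alpha_n(m)\le a(m)$ for all $1\le m<n$, where $a$ is a rate.
\end{assumption}

The next lemma underlies our convergence rates. It removes one exceptional event, \emph{the same for all coordinates}. Outside that event, $q2^R$ separated rare events can occur together only at the cost of $R$ small factors.

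\begin{lemma}\label{lm:joint}
Let $q,R\in\mathbb N$, $Q:=q2^R$ and $\delta>0$. Let $\mathcal A_1,\dots,\mathcal A_Q$ be finite $\sigma$-fields with $\alpha(\bigvee_{l\le s}\mathcal A_l,\bigvee_{l>s}\mathcal A_l)\le\alpha$ for every $s$. Let $B_l\in\mathcal A_l$ satisfy $\PP(B_l)\le\delta$. Then there is $B\in\bigvee_l\mathcal A_l$ with
\[
\PP(B)\le(3\cdot2^R\delta)^q+q\alpha
\]
such that, for every $\pi\ge0$ and all $A_l\in\mathcal A_l$ with $\PP(A_l\setminus B_l)\le\pi$,
\[
\PP\Big(\bigcap_{l=1}^QA_l\setminus B\Big)\le q\,\pi\,(\pi+8\alpha/\delta)^R .
\]
\end{lemma}

\subsection{The critical dimension}

Define
\begin{equation}
k_n^*:=\prod_{j=0}^{\lfloor\log_2n\rfloor}\frac1{a(2^j)} .
\end{equation}
Since $a(u)\to0$, we always have $\ln(k_n^*)/\ln n\to\infty$.

\begin{theorem}[max-WLLN: critical dimension]\label{th:crit}
Let $a$ be a rate.\medskip

\noindent$a.$ If Assumption \ref{as:mix} holds, $|x_{i,n,t}|\le1$, and $\limsup_n\ln(k_n)/\ln(k_n^*)<1$, then $\E\M_n\to0$.\medskip

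\noindent$b.$ If $\liminf_n\ln(k_n)/\ln(k_n^*)>1$, then some array satisfying Assumption \ref{as:mix} and $|x_{i,n,t}|\le1$ has $\M_n\ge1/4$ awp1. It can be taken stationary over $t$ and iid over $i$.
\end{theorem}

\begin{remark}
Suppose only that $\bar\alpha(m):=\sup_{n>m}\alpha_n(m)\to0$. Then
\[
a(u):=\max\Big\{1/u,\ \sup_m\bar\alpha(m)\min(1,m/u)\Big\}
\]
is a rate that dominates $\bar\alpha$. A bounded, zero mean, jointly mixing array therefore obeys the max-WLLN whenever $k_n\le n^C$ for some $C$.
\end{remark}

\begin{remark}\label{rm:bench}
Joint mixing is essential. Take iid coordinates, each equal to one random sign for all $t$ with probability $a(n)$, and to zero otherwise. Each coordinate has mixing coefficients at most $a(m)$, yet $\M_n=1$ awp1 once $k_na(n)\to\infty$. For $a(m)\asymp m^{-\lambda}$ this nearly matches Lemma \ref{lm:scalar} with a union bound, which allows $k_n\le n^{\lambda-\epsilon}$.

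Under joint $\beta$-mixing, by contrast, Berbee's coupling and Hoeffding's inequality give $\E\M_n\le K\{\beta(d)+\sqrt{d\ln(2k_n)/n}\}$ for bounded data and any block length $d\le n$.
\end{remark}

\begin{remark}
The coordinates in ($b$) are independent. Hence polynomial mixing over $t$, mixing over $i$ and thin tails do not by themselves permit $\ln(k_n)$ to be a power of $n$. The rate suggested in Hill (2025, Example 6) needs a further condition on serial dependence.
\end{remark}

\begin{example}[\textbf{Polynomial and logarithmic mixing}]
If $a(m)\asymp m^{-\lambda}$ then $\ln(k_n^*)\sim\lambda(\ln n)^2/(2\ln2)$, as in (\ref{eq:quasi}). If $a(m)\asymp(\ln m)^{-\lambda}$ then $k_n^*=n^{(\lambda+o(1))\log_2\ln n}$. In the second case coordinatewise mixing cannot support more than $O((\ln n)^\lambda)$ coordinates.
\end{example}

\subsection{Rates of convergence}

We now specialize to polynomial mixing and allow unbounded data.

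\begin{assumption}\label{as:poly}
$a(u)=\min\{1,c_0u^{-\lambda}\}$, and $\PP(|x_{i,n,t}|>u)\le c_1\exp\{-c_2u^\gamma\}$ for all $i,n,t$ and $u>0$, where $c_0,c_1,c_2,\gamma,\lambda$ are positive constants.
\end{assumption}

\begin{theorem}[max-WLLN: the iid rate]\label{th:iid}\ \medskip

\noindent$a.$ Let Assumptions \ref{as:mix} and \ref{as:poly} hold with $\lambda>1$, and let $k_n\le n^C$ for some $C$. Then $\M_n\le K\sqrt{\ln(n)/n}$ awp1, for some constant $K$.\medskip

\noindent$b.$ Let $a$ be as in Assumption \ref{as:poly}, with any $\lambda>0$. If $\ln(k_n)/\ln n\to\infty$ and $\ln(k_n)=o(n)$, then some array satisfying Assumption \ref{as:mix} and $|x_{i,n,t}|\le1$ has $\sqrt{n/\ln(k_n)}\,\M_n\overset{p}{\to}\infty$. It can be taken stationary over $t$ and iid over $i$.
\end{theorem}

Between polynomial dimension and $k_n^*$, the exponent of convergence decreases continuously to zero. Put $\nu:=\min\{\lambda,1\}$ and
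\begin{equation}
r(\theta):=\min\left\{\frac{\nu}{1+\nu}\sqrt{1-\theta},\ 1-\sqrt\theta\right\},\qquad0\le\theta\le1 .
\end{equation}

\begin{theorem}[max-WLLN: exact exponent]\label{th:exp}
Let $a$ be as in Assumption \ref{as:poly}, with any $\lambda>0$, and let $\epsilon>0$.\medskip

\noindent$a.$ If Assumptions \ref{as:mix} and \ref{as:poly} hold and $\limsup_n\ln(k_n)/\ln(k_n^*)\le\theta<1$, then for some $\iota>0$,
\[
\PP\big(\M_n>n^{-r(\theta)+\epsilon}\big)=O(n^{-\iota}).
\]

\noindent$b.$ If $\ln(k_n)/\ln(k_n^*)\to\theta\in(0,1)$, then some array satisfying Assumption \ref{as:mix} and $|x_{i,n,t}|\le1$ has $\M_n\ge n^{-r(\theta)-\epsilon}$ awp1. When $\lambda\ge1$ it can be taken stationary over $t$ and iid over $i$.
\end{theorem}

\begin{remark}
The two terms in $r(\theta)$ come from different worst cases. In the first, one coordinate carries a small bias through the whole sample. In the second, one coordinate stays at its largest value for about $n^{\sqrt\theta}$ periods. For $\lambda\ge1$ the worst case switches at $\theta=9/25$, where $r(\theta)=2/5$.
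\end{remark}

\begin{remark}
Part ($a$) yields a strong law when the data are bounded and do not depend on $n$, and $k_n$ is nondecreasing. Apply it at the sample sizes $n_l=l^P$, for an integer $P>1/\iota$, to the first $k_{n_{l+1}}$ coordinates. Since $n_{l+1}/n_l\to1$, the Borel--Cantelli lemma and boundedness give $\M_n\to0$ almost surely.
\end{remark}

\section{Application: covariances and marginal screening}\label{sec:app}

Consider a stationary array of outcomes $y_{n,t}$ and covariates $x_{n,t}\in\mathbb R^{k_n}$. Let $\sigma_{ij}:=\cov(x_{i,n,t},x_{j,n,t})$, and let $\phi_i:=\cov(y_{n,t},x_{i,n,t})/\sigma_{ii}$ be the marginal regression slope studied in Hill (2025, Section 4). Write $\hat\sigma_{ij}$ and $\hat\phi_i$ for the sample versions.

\begin{theorem}\label{th:app}
Let $(y_{n,t},x_{n,t})$ satisfy the mixing and tail bounds of Assumptions \ref{as:mix} and \ref{as:poly}, with possibly nonzero means, and let $\inf_{i,n}\sigma_{ii}>0$.\medskip

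\noindent$a.$ If $\lambda>1$ and $k_n\le n^C$, then $\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|$ and $\max_i|\hat\phi_i-\phi_i|$ are $O_p(\sqrt{\ln(n)/n})$.\medskip

\noindent$b.$ If $\lambda>0$ and $\limsup_n\ln(k_n)/\ln(k_n^*)\le\theta<1$, then $\max_i|\hat\phi_i-\phi_i|=O_p(n^{-r(\theta)+\epsilon})$ for every $\epsilon>0$.
\end{theorem}

\begin{remark}
Part ($a$) imposes no relation between $C$ and $\lambda$. For example, with $\alpha_n(m)=O(m^{-2})$ and $n^{100}$ covariates, thresholding $|\hat\phi_i|$ consistently separates zero slopes from slopes uniformly of larger order than $\sqrt{\ln(n)/n}$.
\end{remark}

\section{Conclusion}\label{sec:con}

For bounded arrays and rates satisfying (\ref{eq:rate}), the dimension supported by joint $\alpha$-mixing is governed by the product of the mixing bounds over dyadic lags. Under polynomial decay this gives a quasi-polynomial critical dimension and an explicit exponent of convergence below it.

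We have not treated the boundary case $\ln(k_n)\sim\ln(k_n^*)$, sharpness under faster than polynomial mixing, or polynomial tails. It would also be useful to know which polynomial dimensions allow a Gaussian approximation for $\sqrt n\M_n$.

\appendix
\section{Appendix}\label{app}

\subsection{Preliminary results}

We drop the index $n$ from the data and write $S_i(J):=\sum_{t\in J}x_{i,t}$, $\mathcal F(J):=\sigma(x_t:t\in J)$ and $\ell(u):=\ln(1/a(u))$.\medskip

\noindent\textbf{Reductions for the upper bounds.} Under Assumption \ref{as:poly} we only consider $\ln(k_n)=O((\ln n)^2)$. Put $T_n:=(\ln n)^{3/\gamma}$. Outside an event of probability $O(1/n)$, no entry exceeds $T_n$ in absolute value, and truncation at $T_n$ moves each mean by $O(1/n)$. We truncate, center, and divide by $2T_n$. The resulting entries lie in $[-1,1]$ and have $\mathcal L_s$-norms $O(1/T_n)$ for each fixed $s$.

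For an array with entries in $[-1,1]$, we further replace $x_t$ by its conditional mean given $[\lfloor n^2x_{i,t}\rfloor]_{i\le k_n}$. This moves each entry by at most $n^{-2}$. It preserves the means and increases neither $\mathcal L_s$-norms nor mixing coefficients. In all upper bounds we may thus assume that $|x_{i,t}|\le1$ and that every $\mathcal F(J)$ is finite.\medskip

\noindent\textbf{Grothendieck's theorem.} We use the following form (Pisier, 2012, Section 2). If a real bilinear form on the functions on two finite sets satisfies $|\varphi(f,g)|\le\|f\|_\infty\|g\|_\infty$, then there are probability measures $P_1,P_2$ on these sets with $|\varphi(f,g)|\le2\|f\|_{\mathcal L_2(P_1)}\|g\|_{\mathcal L_2(P_2)}$.

Let $\mathcal A,\mathcal B$ be finite $\sigma$-fields with $\alpha(\mathcal A,\mathcal B)\le\alpha$. Then $|\cov(f,g)|\le4\alpha\|f\|_\infty\|g\|_\infty$ for $\mathcal A$-measurable $f$ and $\mathcal B$-measurable $g$. Apply the theorem on the atoms of positive probability. We obtain an $\mathcal A$-measurable $\xi\ge0$ and a $\mathcal B$-measurable $\zeta\ge0$, both of mean one, such that for all such $f,g$,
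\begin{equation}\label{eq:groth}
|\cov(f,g)|\le8\alpha\,(\E\xi f^2)^{1/2}(\E\zeta g^2)^{1/2}.
\end{equation}

The first lemma is a standard scalar bound; compare Rio (2017, Theorem 6.1).

\begin{lemma}\label{lm:scalar}
Let Assumption \ref{as:mix} hold and $|x_{i,t}|\le1$. Let $V(d):=\max_i\max_{|J|\le d}\E S_i(J)^2$. There are absolute constants $c,K>0$ such that for $|J|\le L$, integers $1\le d\le L$, and $z>0$,
\[
\PP(|S_i(J)|\ge z)\le4\exp\left\{-\frac{cz^2}{LV(d)/d+dz}\right\}+\frac{KLa(d)}z .
\]
\end{lemma}

\noindent\textbf{Proof.} On an enlarged space, a real variable $|U|\le d$ has a copy $U^*$ independent of a given $\mathcal A$, with $\E|U-U^*|\le4d\,\alpha(\mathcal A,\sigma(U))$ (Dedecker and Prieur, 2004, Lemmas 5 and 7). Cut $J$ into at most $2L/d$ blocks of length $d$, the last possibly shorter. Couple the odd block sums successively to independent copies, and do the same for the even ones. The total $\mathcal L_1$ error is at most $8La(d)$. Apply Markov's inequality to the error and Bernstein's inequality to each of the two coupled sums. \QED

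The second lemma is deterministic. It splits a large sum into well separated pieces that have few possible locations. Fix $\sigma\in(0,1/2)$ and an integer $Q\ge2$. Let $\eta$ be a negative power of $2$ with $(4\eta)^\sigma\le1/(16Q)$. For a power of two $L\ge1/\eta$, the \emph{cells} at scale $L$ are the intervals $((j-1)\eta L,j\eta L]$.

A \emph{configuration} at scale $L$ in $I$ is a list of subintervals $J_1<\dots<J_Q$ of $I$ such that each $J_l$ is a union of cells, $|J_l|\le L/Q$, consecutive $J_l$ are separated by at least one cell, and all lie in one interval of length $L$. There are at most $2^{1/\eta}|I|/(\eta L)$ such configurations. Define
\[
A_i(I,z):=\big\{|S_i(J)|\ge z|J|^\sigma\text{ for some nonempty interval }J\subseteq I\big\}.
\]

\begin{lemma}\label{lm:split}
Let $|x_{i,t}|\le1$ and $z\ge1/\eta$. On $A_i(I,z)$ there is a configuration in $I$, at a scale $L$ with $z\le L<2|I|$, such that
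\[
|S_i(J_l)|\ge\frac z{4Q}(L/2)^\sigma\ge\frac z{4Q}|J_l|^\sigma,\qquad l=1,\dots,Q .
\]
\end{lemma}

\noindent\textbf{Proof.} Let $J\subseteq I$ maximize $|S_i(J)|/|J|^\sigma$. By symmetry assume $s:=S_i(J)>0$, so that $|J|\ge s\ge z|J|^\sigma$. Take the power of two $L$ with $|J|\le L<2|J|$. By maximality, any subinterval of $J$ of length at most $2\eta L$ has absolute sum at most $(4\eta)^\sigma s\le s/(16Q)$.

Cut $J$ at the first times its running sum reaches $ls/(2Q)$, $l=1,\dots,2Q$. Since $s\ge8Q$, each of the $2Q$ pieces ending at these times has sum at least $s/(2Q)-1\ge3s/(8Q)$. From each piece delete the incomplete cells at its ends and its first complete cell. This removes at most two intervals of length at most $2\eta L$, so the remaining sum is at least $s/(4Q)$. At least $Q$ of the trimmed pieces have length at most $L/Q$. Keep $Q$ of those. \QED

The third lemma supplies all the lower bounds. Define
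\[
\Psi(L,m):=\frac1{\ln2}\int_L^m\ell(u)\frac{du}u .
\]

\begin{lemma}\label{lm:con}
Let $a$ be a rate and $\epsilon\in(0,1)$. There is a constant $C$ such that, for all large $n$ and each integer $1\le L\le n$, there is a random, possibly empty, interval $\Theta\subset\mathbb Z$ with the following properties.\medskip

\noindent$a.$ $\PP(\Theta\ne\emptyset)\le n^{-2}$, and $\PP(\Theta=[1,m])\ge n^{-C}e^{-(1+\epsilon)\Psi(L,m)}$ for $L\le m\le n$.\medskip

\noindent$b.$ Let $b_1,\dots,b_n\in[0,1]$ satisfy $\sum_{t\in J}b_t^2\le\ln n$ for every interval $J\subseteq[1,n]$ with $|J|<L$. Given $\Theta$, let $y_1,\dots,y_n$ be independent signs with means $b_t1\{t\in\Theta\}$. Then for $1\le s<s+d\le n$,
\[
\rho\big(\sigma(y_t:t\le s),\,\sigma(y_t:t\ge s+d)\big)\le a(d).
\]
If $b_t$ is constant, then $\{y_t\}$ is stationary.
\end{lemma}

\noindent\textbf{Proof.} Put $\tilde\ell:=\ell+C_1$ and $\kappa:=n^{-C_2}$, with constants $C_1,C_2\ge1$ chosen below. For integers $m\ge L$ define
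\[
\varphi(m):=\frac{1+\epsilon}{\ln2}\int_L^m\tilde\ell(u)\frac{du}u,\qquad\omega(m):=\kappa m^{-2}e^{-\varphi(m)} .
\]
Give probability $\omega(m)$ to each interval of length $m\ge L$ that meets $[1,n]$, and the remaining probability to $\emptyset$. Since $\varphi(m)\ge\ln(m/L)$,
\[
p_0:=\PP(\Theta\ne\emptyset)\le\sum_{m\ge L}nm\,\omega(m)\le2\kappa n .
\]
This gives ($a$) for large $C_2$. Stationarity holds because the weights depend only on length.

For the correlation bound, let $f$ and $g$ be functions of $(y_t)_{t\le s}$ and $(y_t)_{t\ge s+d}$, each of variance one. Subtract constants so that both have mean zero \emph{given} $\Theta=\emptyset$. As $p_0\le1/2$, we then have $\E(f^2|\Theta=\emptyset)\le2$, $\E f^2\le3$ and $|\E f|\le\sqrt{3p_0}$, and likewise for $g$.

Given $\Theta$, the variables $f$ and $g$ are independent. One of their conditional means vanishes unless $\Theta$ contains both $s$ and $s+d$. In that case, if $\Theta$ has $u$ points up to $s$ and $v$ points from $s+d$ on, the conditional means have the form $F(u)$ and $G(v)$. Hence
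\begin{equation}\label{eq:hankel}
|\cov(f,g)|\le3p_0+\sum_{u,v\ge1}\omega(u+v+d-1)|F(u)||G(v)|,
\end{equation}
where $\omega(m):=0$ for $m<L$.

If $u<L$, the likelihood ratio of $(y_t)_{t\le s}$ against the case $\Theta=\emptyset$ has second moment $\prod(1+b_t^2)\le n$, the product being over $t\in\Theta\cap[1,s]$. So $|F(u)|\le\sqrt{2n}$, and these terms contribute at most $\sqrt{2n}\,\E|g|1\{\Theta\ne\emptyset\}\le\sqrt{6np_0}$. The same holds for $v<L$. By (\ref{eq:rate}), $a(n)$ exceeds a fixed negative power of $n$. We can therefore choose $C_2$ so that $3p_0+2\sqrt{6np_0}\le a(n)/2$.

Now let $u,v\ge L$, and put $W(u):=\sum_{m\ge u}\omega(m)$. This is the probability that $\Theta$ contains $s$ and begins at $s-u+1$. Hence $\sum_{u\ge L}W(u)F(u)^2\le3$, and similarly for $G$. On $u\le m\le u+u/\tilde\ell(u)$, the function $\varphi$ increases by at most $3(1+D)$. Therefore
\[
W(u)\ge\frac{\kappa e^{-\varphi(u)}}{Ku\,\tilde\ell(u)},
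\]
with $K$ depending only on $D$.

Put $m:=u+v+d-1$, so $m\ge\max\{u+v,d\}$. We claim that
\[
2\varphi(m)-\varphi(u)-\varphi(v)\ge2(1+\epsilon)(\tilde\ell(m)-2D).
\]
If $\min\{u,v\}\le m/4$, one of the integration ranges $[u,m]$, $[v,m]$ covers $[m/4,m]$. Otherwise both lie in $[m/4,m]$, and their total logarithmic length is $\ln(m^2/uv)\ge\ln4$. Since $\tilde\ell\ge\tilde\ell(m)-2D$ there, the claim follows. Consequently
\[
\frac{\omega(m)}{\sqrt{W(u)W(v)}}\le\frac{K\tilde\ell(m)e^{-(1+\epsilon)\tilde\ell(m)}}{u+v}\le\frac{Ke^{-C_1}a(d)}{u+v},
\]
with $K$ depending only on $(D,\epsilon)$. By Hilbert's inequality, the matrix $[1/(u+v)]$ has $l_2$ operator norm less than $4$. The remaining terms of (\ref{eq:hankel}) thus total at most $12Ke^{-C_1}a(d)$, which is at most $a(d)/2$ for large $C_1$. \QED

\noindent\textbf{The basic array.} In Lemma \ref{lm:con} take a constant $b_t=b$, and let the $k_n$ coordinates be independent copies of $(y_t-\E y_t)/2$. When the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent over $i$,
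\[
\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\max_i\rho(\mathcal A_i,\mathcal B_i)
\]
(Cs\'aki and Fischer, 1963; see Bradley, 2005, Section 5). So the array satisfies Assumption \ref{as:mix}, if we set the finitely many rows not covered by the lemma to zero. It is stationary over $t$, iid over $i$, and bounded by one.

Suppose that $b\in(0,1]$ and $L\le m\le n$, which may depend on $n$, satisfy
\begin{equation}\label{eq:basic}
b^2L\le\ln n,\qquad\frac{bm}{\sqrt n}\to\infty,\qquad\frac{\ln(k_n)-(1+\epsilon)\Psi(L,m)}{\ln n}\to\infty .
\end{equation}
Then awp1 some coordinate has $\Theta=[1,m]$. Given all the $\Theta$'s, the sum of the first such coordinate has mean at least $(bm-1/n)/2$ and variance at most $n/4$. Chebyshev's inequality yields
\begin{equation}\label{eq:lower}
\M_n\ge\frac{bm}{4n}\quad\text{awp1}.
\end{equation}

\subsection{Technical proofs}

\noindent\textbf{Proof of Lemma \ref{lm:joint}.} Divide the indices into $q$ consecutive groups of size $2^R$. Arrange each group, in order, as the leaves of a complete binary tree. At leaf $l$ set $G:=B_l^c$. At an internal node whose children carry $G'$ and $G''$, take $\xi,\zeta$ from (\ref{eq:groth}) for the $\sigma$-fields generated by the two subtrees, and set
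\[
G:=G'\cap\{\xi\le1/\delta\}\cap G''\cap\{\zeta\le1/\delta\}.
\]
By Markov's inequality, the events $G_1,\dots,G_q$ at the roots satisfy $\PP(G_j^c)\le3\cdot2^R\delta$. Let $B:=\bigcap_jG_j^c$. Separating one group at a time gives the bound on $\PP(B)$.

At each node let $E$ be the intersection of $G$ with the $A_l$ at the leaves below it. Let $\pi_s$ be the largest $\PP(E)$ at height $s$, so $\pi_s\le\pi$. Apply (\ref{eq:groth}) to the indicators of $E'\cap\{\xi\le1/\delta\}$ and $E''\cap\{\zeta\le1/\delta\}$, where $E',E''$ belong to the children. This gives
\[
\pi_{s+1}\le\pi_s^2+(8\alpha/\delta)\pi_s\le\pi_s(\pi+8\alpha/\delta).
\]
Finally, $\bigcap_lA_l\setminus B$ is contained in the union of the $q$ root events $E$. \QED

\noindent\textbf{Proof of Theorem \ref{th:crit}.}\medskip

\noindent\textbf{Claim (a).} We show that the $l_p$-norm of the thresholded block means contracts at each doubling.

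Write $N:=\lfloor\log_2n\rfloor$, $\ell_j:=\ell(2^j)$ and $\Phi:=\ln(k_n^*)=\sum_{j=0}^N\ell_j$. Since $0\le\ell_{j+1}-\ell_j\le D$ and $\ell_j\to\infty$,
\begin{equation}\label{eq:phi}
\ell_N=O(N),\qquad\ell_N^2=O(\Phi),\qquad N=o(\Phi).
\end{equation}
Fix $\epsilon>0$ so small that $\ln(k_n)\le(1-4\epsilon)\Phi$ eventually. Put $p:=\epsilon^2\Phi$ and $s:=\lceil2\log_2N\rceil$.\medskip

\textbf{Step 1 (thresholding).} For $2s\le j\le N-s$ let $\epsilon_j:=\epsilon+j2^{1-s}$. For a dyadic block $I\subseteq[1,n]$ of length $2^j$, let $I^\circ$ be $I$ without its last $2^{j-s}$ points. Define vectors by
\[
w_i(I):=\big(2^{-j}|S_i(I)|-\epsilon_j\big)_+,\qquad w_i^\circ(I):=\big(2^{-j}|S_i(I^\circ)|-\epsilon_j-2^{-s}\big)_+ .
\]
Coordinatewise, $w^\circ(I)\le w(I)\le1$. If $I,I'$ are the halves of a dyadic block, then also
\begin{equation}\label{eq:conv}
w(I\cup I')\le\tfrac12\{w^\circ(I)+w^\circ(I')\}.
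\end{equation}
Apply Lemma \ref{lm:scalar} with $d=2^{j-s}$ and $V(d)\le d^2$. Since $2^s\ge N^2$ and $\ell_N=O(N)$, its exponential term is negligible, and
\begin{equation}\label{eq:sparse}
\PP(w_i(I)>0)\le Ke^{-\ell_{j-s}} .
\end{equation}

\textbf{Step 2 (overlap).} Let $v,v'$ be $w^\circ(I),w^\circ(I')$ divided by their $l_p$-norms, with zero vectors left at zero. Put $u_i:=v_i^{p/2}$ and $u_i':=(v_i')^{p/2}$, so $|u|_2,|u'|_2\le1$. Summing (\ref{eq:groth}) over $i$ and using the Cauchy--Schwarz inequality gives $\sum_i\cov(u_i,u_i')\le8e^{-\ell_{j-s}}$.

By (\ref{eq:sparse}), $(\E u_i)^2\le Ke^{-\ell_{j-s}}\E u_i^2$, and likewise for $u_i'$. Hence $\E\sum_iu_iu_i'\le Ke^{-\ell_{j-s}}$. With $\chi:=(1-\epsilon)\ell_{j-s}$, the event
\begin{equation}\label{eq:overlap}
\sum_i(v_iv_i')^{p/2}\le e^{-\chi}
\end{equation}
therefore fails with probability at most $\delta_n:=Ke^{-\epsilon\ell_s}\to0$.\medskip

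\textbf{Step 3 (contraction).} Uniformly in $j$, we have $\chi\to\infty$ and $\chi/p\to0$. Let $m_i:=(v_i+v_i')/2$. If $|v_i-v_i'|\le2m_i\chi/p$, then
\[
m_i^p\le(v_iv_i')^{p/2}(1-\chi^2/p^2)^{-p/2}\le(v_iv_i')^{p/2}e^{\chi^2/p}.
\]
Otherwise
\[
m_i^p\le\max\{v_i,v_i'\}^p(1+\chi/p)^{-p}\le\{v_i^p+(v_i')^p\}e^{-\chi+\chi^2/p}.
\]
So on (\ref{eq:overlap}) we have $|m|_p^p\le3e^{-\chi+\chi^2/p}$. Thus $|m|_p\le1-c$, where $c=(1-o(1))\chi/p$.

Let $Y\ge Y'$ be the $l_p$-norms of $w^\circ(I)$ and $w^\circ(I')$ in decreasing order. On (\ref{eq:overlap}),
\[
|w^\circ(I)+w^\circ(I')|_p\le(Y-Y')+2(1-c)Y'=(1-c)(Y+Y')+c(Y-Y').
\]
Put $c_j:=2(1-2\epsilon)\ell_{j-s}/p$. By (\ref{eq:conv}) and the Cauchy--Schwarz inequality, for large $n$,
\[
|w(I\cup I')|_p^2\le\{(1-c)^2+c^2\}\frac{Y^2+Y'^2}2\le(1-c_j)\frac{Y^2+Y'^2}2 .
\]
Off (\ref{eq:overlap}) the same bound holds without the factor $1-c_j$. Also $Y^2\le k_n^{2/p}$. Thus $e_j:=\max_{|I|=2^j}\E|w(I)|_p^2$, with the maximum over dyadic blocks, satisfies
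\[
e_{j+1}\le(1-c_j)e_j+c_j\delta_nk_n^{2/p}.
\]

\textbf{Step 4 (iteration).} By (\ref{eq:phi}),
\[
\sum_{j=2s}^{N-s-1}\ell_{j-s}\ge\Phi-(3s+1)\ell_N=(1-o(1))\Phi .
\]
Starting from $e_{2s}\le k_n^{2/p}$, we obtain for large $n$
\[
e_{N-s}\le k_n^{2/p}\big\{e^{-2(1-3\epsilon)\Phi/p}+\delta_n\big\}\le e^{-2/\epsilon}+e^{2/\epsilon^2}\delta_n .
\]
Dyadic blocks of length $2^{N-s}$ cover all but a fraction $2^{-s}$ of $[1,n]$. Hence
\[
\E\M_n\le2^{-s}+\epsilon_{N-s}+e_{N-s}^{1/2}\le\epsilon+e^{-1/\epsilon}+o(1).
\]
Now let $\epsilon\to0$.\medskip

\noindent\textbf{Claim (b).} Use the basic array with $b=L=1$ and $m=n$. Since $\Psi(1,n)=\ln(k_n^*)+O(\ln n)$, condition (\ref{eq:basic}) holds for small $\epsilon$. Apply (\ref{eq:lower}). \QED

The next two proofs share the following step. Given $\iota>0$ and $R\in\mathbb N$, put
\[
\delta:=n^{-\iota},\qquad q:=\lceil\lambda/\iota\rceil,\qquad Q:=q2^R .
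\]
For a configuration at scale $L<2n$, apply Lemma \ref{lm:joint} to $\mathcal A_l=\mathcal F(J_l)$, with $\alpha=a(\eta L)\le KL^{-\lambda}$. Its exceptional event has probability at most $KL^{-\lambda}$, and its bound on the intersection is at most
\begin{equation}\label{eq:gain}
K\pi(\pi+n^\iota L^{-\lambda})^R .
\end{equation}
An interval $I\subseteq[1,n]$ has at most $Kn$ configurations at scales $z\le L<2|I|$. The union of their exceptional events belongs to $\mathcal F(I)$. Summing over powers of two, its probability is at most
\begin{equation}\label{eq:bad}
\sum_{L\ge z}K\frac{|I|}LL^{-\lambda}\le K|I|z^{-1-\lambda}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{th:iid}.}\medskip

\noindent\textbf{Claim (a).} We work with the reduced array. Davydov's inequality $|\cov(U,U')|\le K\alpha^{1-2/s}\|U\|_s\|U'\|_s$ (see Rio, 2017, Chapter 1), with $s$ so large that $\lambda(1-2/s)>1$, gives $V(d)\le Kd/T_n^2$.

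Choose $\sigma\in(0,1/2)$ with $(1+\lambda)(1/2-\sigma)>1$, and put $z_0:=n^{1/2-\sigma}\sqrt{\ln n}/T_n$. Fix $\beta\in(1/(2\lambda),1/2)$. For $z_0\le L<2n$, Lemma \ref{lm:scalar} with $d=\lceil L^\beta\rceil$ shows that for some $\iota>0$ and all large $n$,
\begin{equation}\label{eq:seed}
\PP\big(|S_i(J)|\ge\sqrt{(L/2)\ln n}\,/T_n\big)\le n^{-\iota}\quad\text{whenever }|J|\le L .
\end{equation}
Decrease $\iota$ so that also $z_0^{-\lambda}\le n^{-2\iota}$. Then choose $R>(C+2)/\iota$ and set $z:=4Qz_0$.

On $A_i([1,n],z)$, Lemma \ref{lm:split} gives a configuration with
\[
|S_i(J_l)|\ge z_0(L/2)^\sigma\ge\sqrt{(L/2)\ln n}\,/T_n\quad\text{for every }l.
\]
Take $B_l=\emptyset$ and $\pi=n^{-\iota}$. By (\ref{eq:gain})--(\ref{eq:seed}),
\[
\PP\Big(\bigcup_iA_i([1,n],z)\Big)\le Knz^{-1-\lambda}+Kk_nn^{1-\iota R}\to0 .
\]
The first term carries no factor $k_n$, because the exceptional events do not depend on $i$. Undoing the reduction, awp1
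\[
\M_n\le2T_nzn^{\sigma-1}+O(1/n)=8Q\sqrt{\ln(n)/n}+O(1/n).
\]

\noindent\textbf{Claim (b).} Put $u_n:=\ln(k_n)/\ln n$ and $H:=\min\{u_n^2,n/\ln n\}$. Use the basic array with $m=n$, $L=\lfloor n/H\rfloor$ and $b^2=H\ln(n)/n$. Then $\Psi(L,n)=O(\ln n\,\ln u_n)=o(\ln(k_n))$, so (\ref{eq:basic}) holds. The claim follows from (\ref{eq:lower}), since $nb^2/\ln(k_n)=\min\{u_n,n/\ln(k_n)\}\to\infty$. \QED

\noindent\textbf{Proof of Theorem \ref{th:exp}.} Write $N:=\log_2n$ and $\Lambda:=N\ln(n)/2$, so that $\ln(k_n^*)\sim\lambda\Lambda$.\medskip

\noindent\textbf{Claim (a).} We iterate the preceding argument over many scales. The function $\psi$ below records the accumulated cost of a deviation.\medskip

\textbf{Step 1 (the cost function).} For $h,b\ge0$ define
\[
\psi(h,b):=\min\big\{h^2,\ (h+b)^2-(1+1/\nu)^2b^2\big\}.
\]
The second entry is concave in $b$ and equals $h^2$ at $b=0$. So $\psi$ is nonincreasing in $b$. It is also Lipschitz on bounded sets, and
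\begin{equation}\label{eq:lip}
\psi(h',b)\ge\psi(h,b)-2(h+b)(h-h'),\qquad0\le h'\le h .
\end{equation}
For $I\subseteq[1,n]$ and $1\le z\le|I|$, put $\psi[I,z]:=\psi(h,b)$ with $h=\log_nz$ and $b=\log_n(|I|/z)$.

Suppose $\psi[I,z]\ge\tau>0$. The second entry of $\psi$ factors as $(h-b/\nu)\{h+b+(1+1/\nu)b\}$. As it is positive, the last factor is at most $2(h+b)\le2$. Hence
\begin{equation}\label{eq:adm}
z\ge n^{\sqrt\tau},\qquad|I|z^{-1-\nu}=n^{b-\nu h}\le n^{-\nu\tau/2}.
\end{equation}

\textbf{Step 2 (the inductive statement).} Fix $\sigma\in(0,1/2)$, $\tau>0$ and $\mu\in(0,\lambda)$. Choose
\[
0<\iota<\min\{(\lambda-\mu)\sqrt\tau/2,\ \nu\tau/4\}.
\]
This determines $q$. We then take $R$ to be a large constant, as required in Step 3. We claim the following for all large $n$.

\emph{Whenever $\psi[I,z]\ge\tau$, there is $B(I,z)\in\mathcal F(I)$ with $\PP(B(I,z))\le n^{-\iota}$ and}
\begin{equation}\label{eq:ind}
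\max_i\PP\big(A_i(I,z)\setminus B(I,z)\big)\le\Pi(I,z):=n^{-\lambda}\exp\big\{-\mu\Lambda(\psi[I,z]-2\tau)_+\big\}.
\end{equation}

We argue by induction on $|I|$. Put $z':=z/(4Q)$. Consider the configurations in $I$ at scales $z\le L<2|I|$. Discard those with some $|J_l|<z'$, since they cannot occur in Lemma \ref{lm:split}. Apply Lemma \ref{lm:joint} to each of the others, with the events specified in Step 3, and let $B(I,z)$ be the union of the exceptional events. By (\ref{eq:bad}) and (\ref{eq:adm}),
\[
\PP(B(I,z))\le Kn^{-\nu\tau/2}\le n^{-\iota}.
\]
Here and below, no constant depends on $(I,z)$.\medskip

\textbf{Step 3 (proof of (\ref{eq:ind})).} There are two cases.

\emph{Case 1: $\psi[I,z]\le2\tau$.} Take $B_l=\emptyset$ and $A_l=\{|S_i(J_l)|\ge z'\}$. Summing covariances gives $V(d)\le Kd^{2-\nu}\ln(2d)$. Lemma \ref{lm:scalar} with $d=\lceil z'/(\ln n)^2\rceil$ and (\ref{eq:adm}) then yield
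\[
\PP(A_l)\le Kn^{-\nu\tau/2}(\ln n)^2\le n^{-\iota}.
\]
Also $n^\iota L^{-\lambda}\le n^{-\iota}$. By Lemma \ref{lm:split} and (\ref{eq:gain}), the left side of (\ref{eq:ind}) is at most $Kn^{1-\iota R}$. This is at most $n^{-\lambda}$ for large $n$ if $\iota R>1+\lambda$.

\emph{Case 2: $\psi[I,z]>2\tau$.} Let $(h,b)$ correspond to $(I,z)$, and put $\Delta:=\log_2(4Q)=R+\log_2(4q)$. For a configuration at scale $L$, let $b_L:=\log_n(L/z)\in[0,b+1/N]$. The pair $(J_l,z')$ corresponds to $h'=h-\Delta/N$ and some $0\le b'\le b_L+2/N$.

Apply (\ref{eq:lip}) at $b_L$, noting that $h+b_L=\log_nL$. Monotonicity and the Lipschitz property in $b$ then give
\begin{equation}\label{eq:child}
\psi[J_l,z']\ge\psi[I,z]-\frac{2\Delta\log_nL}N-\frac{C_0}N,
\end{equation}
where $C_0$ depends only on $\lambda$. In particular $\psi[J_l,z']\ge\tau$ for large $n$.

Since $|J_l|<|I|$, the inductive hypothesis applies with $B_l=B(J_l,z')$ and $A_l=A_i(J_l,z')$. By (\ref{eq:child}) we may take
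\[
\pi=\min\big\{n^{-\lambda},\ \Pi(I,z)L^{\mu\Delta}n^{\lambda C_0}\big\}.
\]
Then $\pi+n^\iota L^{-\lambda}\le Kn^\iota L^{-\lambda}$. Sum (\ref{eq:gain}) over configurations and use $n^{\sqrt\tau}\le L<2n$. The left side of (\ref{eq:ind}) is at most
\[
K\,\Pi(I,z)\,n^{1+\lambda C_0+\iota R}\max_LL^{\mu\Delta-\lambda R}\le K\,\Pi(I,z)\,n^{1+\lambda C_0+\lambda\log_2(4q)-\iota R}.
\]
For large $R$ the last exponent is negative, so this is at most $\Pi(I,z)$ for large $n$. The induction is complete.\medskip

\textbf{Step 4 (conclusion).} Take $0<r'<r(\theta)$ and $z=n^{1-r'}$. By the definition of $r(\theta)$,
\[
\psi[[1,n],z]=\min\{(1-r')^2,\ 1-(1+1/\nu)^2r'^2\}>\theta .
\]
Choose $\tau$ small and $\mu$ close to $\lambda$, so that $\mu(\psi[[1,n],z]-2\tau)>\lambda\theta$. Then
\[
\PP\Big(\bigcup_iA_i([1,n],z)\Big)\le n^{-\iota}+k_n\Pi([1,n],z)=O(n^{-\iota}).
\]
Undoing the reduction, $\M_n\le2T_nn^{\sigma-r'}+O(1/n)$ with probability $1-O(n^{-\iota})$. Take $\sigma$ and $r(\theta)-r'$ less than $\epsilon/3$.\medskip

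\noindent\textbf{Claim (b).} For $0\le u\le v\le1$ we have $\Psi(n^u,n^v)=(v^2-u^2)\lambda\Lambda+O(\ln n)$. Below, Lemma \ref{lm:con} is applied with its parameter $\epsilon$ sufficiently small.

\emph{A long run.} Suppose $r(\theta)=1-\sqrt\theta$. Since $r(\theta)<1/2$, we can choose $v\in(1/2,\sqrt\theta)$ arbitrarily close to $\sqrt\theta$. The basic array with $b=L=1$ and $m=\lceil n^v\rceil$ satisfies (\ref{eq:basic}). Hence $\M_n\ge n^{v-1}/4$ awp1.

Otherwise $r(\theta)=\nu\sqrt{1-\theta}/(1+\nu)$. Choose $u\in(\sqrt{1-\theta},1)$ arbitrarily close to $\sqrt{1-\theta}$, and put $L:=\lceil n^u\rceil$.

\emph{A small bias, $\lambda\ge1$.} The basic array with $b=L^{-1/2}$ and $m=n$ satisfies (\ref{eq:basic}). Hence $\M_n\ge L^{-1/2}/4$ awp1.

\emph{A small bias, $\lambda<1$.} Cut $[1,n]$ into blocks of length $d:=\lceil L^{1/(1+\lambda)}\rceil$. Declare each block \emph{active} independently with probability $a(d)/6$, the same blocks for all coordinates. Let $b_t=1$ at the first point of each active block and $b_t=0$ elsewhere.

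The number of such points in an interval shorter than $L$ is binomial with bounded mean. So the condition on $b_t$ in Lemma \ref{lm:con}.b fails with probability smaller than any power of $n$. Given the activity pattern, generate $k_n$ independent sequences $\{y_{i,t}\}$ as in that lemma, for the rate $a(2\,\cdot)$. On an active block with first point $t^*$, set
\[
x_{i,t}:=\tfrac12\{y_{i,t^*}-\PP(t^*\in\Theta)\}.
\]
On inactive blocks set $x_{i,t}:=0$. These variables have mean zero and are bounded by one.

To check mixing, take events determined by times $t\le s$ and $t\ge s+m$. Suppose first that $s$ and $s+m$ lie in different blocks. The first points of these blocks are at least $\max\{d,m-d+1\}\ge m/2$ apart. Given an activity pattern that satisfies the condition of the lemma, the covariance of the two events is therefore at most $a(m)/4$ in absolute value. Their conditional probabilities depend on disjoint sets of activity indicators, and so are independent. The absolute unconditional covariance is thus at most $a(m)/4+o(a(n))$.

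If $s$ and $s+m$ lie in the same block, then $m<d$. Forcing that block to be inactive changes the covariance by at most $3a(d)/6\le a(m)/2$, after which the previous bound applies. Assumption \ref{as:mix} therefore holds for large $n$, and we set the other rows to zero.

Since $1-u^2<\theta$, awp1 some coordinate has $\Theta=[1,n]$. That coordinate is at least $(1-n^{-2})/2$ on every active block. The expected number of active blocks is of order $n/L\to\infty$. Hence awp1
\[
\M_n\ge a(d)/24\asymp n^{-u\lambda/(1+\lambda)},
\]
as required. \QED

\noindent\textbf{Proof of Theorem \ref{th:app}.} Stack the centered versions of $y_t$, $x_{i,t}$, $x_{i,t}^2$ and $x_{i,t}y_t$, and for ($a$) also $x_{i,t}x_{j,t}$. The stacked vector is a function of $(y_t,x_t)$, so it satisfies Assumption \ref{as:mix}. It satisfies Assumption \ref{as:poly} with tail exponent $\gamma/2$. Its dimension is $O(k_n^2)$ in ($a$) and $O(k_n)$ in ($b$).

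Apply Theorem \ref{th:iid}.a or Theorem \ref{th:exp}.a. The population moments are uniformly bounded and $\inf_{i,n}\sigma_{ii}>0$. The estimators are therefore uniformly Lipschitz functions of the sample moments near their population values, which proves both claims. \QED

\begin{table}[ht]
\centering\small
\caption{Worst case results for bounded arrays with mixing coefficients $O(m^{-\lambda})$}\label{tab}
\medskip
\begin{tabular}{llll}
\textbf{Mixing}&\textbf{Dimension}&\textbf{Behavior of $\M_n$}&\textbf{Reference}\\\hline\hline
coordinatewise $\alpha$&$k_n\gg n^\lambda$&max-WLLN can fail&Remark \ref{rm:bench}\\\hline
joint $\alpha$, $\lambda>1$&$k_n\le n^C$, any $C$&$O_p(\sqrt{\ln(n)/n})$&Theorem \ref{th:iid}\\
joint $\alpha$&$\ln k_n\sim\theta\ln k_n^*$, $0<\theta<1$&exponent $r(\theta)$&Theorem \ref{th:exp}\\
joint $\alpha$&$\ln k_n\sim\theta\ln k_n^*$, $\theta>1$&max-WLLN can fail&Theorem \ref{th:crit}\\\hline
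joint $\beta$&$\ln k_n=o(n)$&max-WLLN holds&Remark \ref{rm:bench}
\end{tabular}
\end{table}

\end{document}
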